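# Neighborhood selection from a single social network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Polonik (2017) describe dependence between the blocks of a network by a latent Gaussian graphical model, and they recover its graph from many iid networks. We show that one network is enough when the dependence extends to the connections between blocks.

In our model the log-odds of all block pairs form a Gaussian field with bounded spectrum. Its interactions follow an unknown graph of degree at most $s$ on $K$ known blocks, and its mean is known up to bounded additive block effects. Every interaction has its own parameter, but each edge of the graph must have a constant sign and average strength at least $\kappa$. Under a block size condition that permits networks of bounded expected degree, we recover the graph exactly with high probability once $K\ge C^{s^2}\kappa^{-2-\epsilon}\log K$. For $s\ge2$, $\kappa\lesssim s^{-3}$ and $K\gtrsim s^2$, we show that $K\gtrsim e^{cs^2}\kappa^{-2}\log K$ is necessary. Under Markov dependence of Frank–Strauss type, both bounds hold with $s$ in place of $s^2$ in the exponent. Neither the sign condition nor the block size condition can be dropped. For fixed $s$ and $\kappa$ and a known mean, the selector runs in quasi-polynomial time, and in polynomial time if all partial correlations are nonnegative.

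## 1 Introduction

An undirected network on $N$ nodes is recorded by its adjacency matrix $\mathbf Y=(Y_{ij})$, where $Y_{ij}=1$ if the dyad $\{i,j\}$ carries a tie. Ties in a social network depend on each other, and usually the network is observed only once.

Inference from one network has therefore relied on a prescribed dependence structure. Frank and Strauss (1986) let two dyads interact when they share a node, and they reduce the number of parameters by a homogeneity assumption. Schweinberger and Handcock (2015) confine dependence to blocks. Stewart and Schweinberger (2020) estimate a growing number of parameters under a given structure.

Wang and Polonik (2017) proposed to *learn* which blocks depend on which. They put a Gaussian graphical model on the within-block log-odds and apply the neighborhood selection of Meinshausen and Bühlmann (2006) to estimates of these. Their guarantees need $n\to\infty$ iid networks, with blocks that grow polynomially in $n$. They mention dependence among the between-block probabilities as a second order effect and exclude it for simplicity. We show that this dependence makes replication unnecessary.

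Let $\mathcal A_1,\dots,\mathcal A_K$ be the blocks, let $\bar K=\{1,\dots,K\}$, and let $z[i]$ be the block of node $i$. A *site* is an unordered pair $kl=lk$ of blocks, where $k=l$ is allowed. Given a latent vector $\boldsymbol\eta$ indexed by sites, the ties are independent, with

$$Y_{ij}\mid\boldsymbol\eta\sim{\rm Bernoulli}(p_{z[i]z[j]}),\qquad \log\frac{p_{kl}}{1-p_{kl}}=\eta_{kl}.\tag{1.1}$$

We assume

$$\boldsymbol\eta\sim N(\boldsymbol\mu,\boldsymbol\Sigma),\qquad \boldsymbol\Sigma=(\sigma_{e,e'}),\qquad\boldsymbol\Sigma^{-1}=\mathbf D=(d_{e,e'}).\tag{1.2}$$

The target is an unknown graph $E$ on $\bar K$. Write ${\rm cl}_k$ for the set consisting of $k$ and its neighbors in $E$. Two sites may interact only if their blocks are equal or adjacent:

$$d_{e,e'}=0\quad\text{unless } e=kl\text{ and } e'=k'l'\text{ with }k'\in{\rm cl}_k,\ l'\in{\rm cl}_l.\tag{1.3}$$

We speak of the *Markov case* if (1.3) holds with the further requirement that $k=k'$ or $l=l'$. This is a block-level form of Frank–Strauss dependence.

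For an edge $\{a,b\}$, the entry $d_{al,bl}$ describes how the connections of $a$ and $b$ to a third block $l$ depend on each other. The within-block interactions $d_{aa,bb}$ of Wang and Polonik are allowed by (1.3), but our method draws its information from the entries $d_{al,bl}$. These may vary irregularly with $l$, and so may all other entries of $\mathbf D$. The model thus has more unknown parameters than latent variables, and each latent variable is drawn once.

Our main result, Theorem 3.1, is that $E$ can still be recovered exactly. It assumes a bounded spectrum, a sparse graph, edges of constant sign and sufficient average strength, and a lower bound on the block sizes. Theorem 3.2 shows that the required number of blocks has the right form, including its exponential growth with the degree. Theorem 3.3 shows that the conditions on signs and block sizes are needed.

The closest earlier results rely on shared parameters or on repeated samples.

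- Volfovsky and Hoff (2015) test for row and column dependence in one relational matrix under a matrix normal model.
- Zhou (2014) and Greenewald, Zhou and Hero (2019) estimate sparse precision matrices from as little as one directly observed array with Kronecker product or Kronecker sum structure.
- Dagan et al. (2021) estimate Ising models from one sample, with an error governed by the metric entropy of the parameter set.
- For independent vectors with varying precision matrices, Tran, Abramenko and Jung (2020) need batches of more than $3s$ iid samples. Zhang, Zheng and Honorio (2021) need the average covariance to be close to the inverse of a common sparse matrix.

To our knowledge, exact recovery of a dependence graph from one binary network without such restrictions is new.

Section 2 gives two facts on which the method rests. Section 3 defines the selector and states the results. The proofs are in the Appendix, Section 4.

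## 2 Some preliminary facts

For a set $W$ of sites, let $f_W$ be the density of $\boldsymbol\eta_W$, and let $\mathbf P=(\boldsymbol\Sigma_{WW})^{-1}$.

**Fact 2.1.** *If $e\in W$ and $W$ contains every $e'$ with $d_{e,e'}\ne0$, then $P_{e,e'}=d_{e,e'}$ for all $e'\in W$.*

Indeed, $\mathbf P=\mathbf D_{WW}-\mathbf D_{WW^c}\mathbf D_{W^cW^c}^{-1}\mathbf D_{W^cW}$, and row $e$ of $\mathbf D_{WW^c}$ vanishes.

Let $\mathbf 1_e$ be the unit vector of site $e$. For distinct $e,e'\in W$, define the *contrast*

$$\Delta_W(e,e')=f_W(\boldsymbol\mu_W+\mathbf 1_e-\mathbf 1_{e'})-f_W(\boldsymbol\mu_W+\mathbf 1_e+\mathbf 1_{e'}).\tag{2.1}$$

**Fact 2.2.** *We have*

$$\Delta_W(e,e')=2f_W(\boldsymbol\mu_W)\exp\big(-\tfrac12(P_{e,e}+P_{e',e'})\big)\sinh(P_{e,e'}).$$

*If the eigenvalues of $\mathbf D$ lie in $[1/M,M]$, then $\Delta_W(e,e')$ has the sign of $P_{e,e'}$, and*

$$|\Delta_W(e,e')|\ge \exp(-M)(2\pi M)^{-|W|/2}|P_{e,e'}|.$$

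This follows by inserting the two points into the Gaussian density. The eigenvalues of $\mathbf P$ also lie in $[1/M,M]$.

An average of covariance matrices with sparse inverses need not have a sparse inverse, so pooled regression is unsuitable here. The contrast is linear in the density and vanishes exactly when $P_{e,e'}$ does. It can therefore be averaged over parts of the network that have different laws. The reason is that unknown slopes drop out where the regressors vanish, an idea familiar from random coefficient models (Graham and Powell, 2012).

## 3 Neighborhood selection

The blocks and the mean $\boldsymbol\mu$ are taken as known until Section 3.5. The selector uses only off-diagonal sites $e=kl$, $k\ne l$. Such a site has $m_e=|\mathcal A_k||\mathcal A_l|$ dyads.

### 3.1 Controlling the estimation error

A site may contain only a few ties, so $\eta_e$ cannot be estimated accurately. We estimate $f_W$ directly.

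Fix $\Lambda\ge1$, and let $J$ be the largest integer with $J!\le\Lambda^4$. For each site, let $w_e$ be a positive integer with $m_e\ge w_e+J+1$. Read the dyads of $e$ in lexicographic order, and stop at the $w_e$-th empty dyad or at the $(J+2)$-th tie, whichever comes first. Let $R_e$ be the number of ties read.

Define functions on the nonnegative integers by

$$h_0(i)=I(i=1),\qquad h_{j+1}(0)=0,\qquad h_{j+1}(i)=i\big(h_j(i-1)-h_j(i)\big)\quad(i\ge1).$$

Define coefficients $\alpha_j(x,w)$ by

$$\frac{\exp(x\zeta)\,\Gamma(w)}{\Gamma(1+\zeta)\Gamma(w-\zeta)}=\sum_{j\ge0}\alpha_j(x,w)\zeta^j.\tag{3.1}$$

Our estimate is

$$\hat f_W(\mathbf x)=\sum_{\mathbf j\in\mathbb N_0^W:\ \prod_e j_e!\le\Lambda^4}\ \prod_{e\in W}\alpha_{j_e}(x_e,w_e)\,h_{j_e}(R_e).\tag{3.2}$$

**Lemma 3.1.** *Let $M>1$, $B\ge1$ and $0<\varrho\le1$. There is a constant $C_*=C_*(M,B,\varrho)\ge1$ such that $J+2\le C_*\Lambda^\varrho$ and the following holds. If the eigenvalues of $\mathbf D$ lie in $[1/M,M]$ and $|x_e+\log w_e|\le B$ for all $e\in W$, then*

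$$|{\rm E}\hat f_W(\mathbf x)-f_W(\mathbf x)|\le C_*^{|W|}\Lambda^{-1},$$

*and, for every outcome and every $e\in W$,*

$$\max\big\{|\hat f_W(\mathbf x)|,\ |\partial\hat f_W(\mathbf x)/\partial x_e|\big\}\le C_*^{|W|}\Lambda^\varrho.$$

**Remark.** The bounds do not depend on the $w_e$, so they hold uniformly in the sparsity of the network. The construction combines inverse sampling (Haldane, 1945) with the inversion of convolution transforms by differential operators (Hirschman and Widder, 1955). For univariate mixing densities, see Zhang (1995).

### 3.2 Edge statistics under uncertainty

Let $s\ge1$ be a known bound on the degrees of $E$. Throughout, we put

$$r=s^2\ \text{ in the general case},\qquad r=s\ \text{ in the Markov case}.$$

Let $F$ be a graph on $\bar K$ of degree at most $2s$, with closed neighborhoods ${\rm cl}^F_k$. Call $l$ *remote* from $a$ in $F$ if ${\rm cl}^F_a\cap{\rm cl}^F_l=\emptyset$. For such $l$, define the *window*

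$$W_F(a,l)=\{a'l':\ a'\in{\rm cl}^F_a,\ l'\in{\rm cl}^F_l\}.$$

In the Markov case, keep only the sites with $a'=a$ or $l'=l$. A window has at most $9r$ sites, all of them off-diagonal.

Let $\hat\Delta_W$ be (2.1) with $\hat f_W$ in place of $f_W$. Let $L\subseteq\bar K$. For an edge $\{a,b\}$ of $F$ that meets $L$, let $a$ denote its smallest endpoint in $L$, and set

$$T_F(a,b)=\frac1{|L|}\sum_{l\in L\text{ remote from }a\text{ in }F}\hat\Delta_{W_F(a,l)}(al,bl).\tag{3.3}$$

To apply Fact 2.1 at the site $al$, we need the neighbors of $l$ as well as those of $a$. Testing one edge thus presupposes the neighborhoods of all blocks in $L$. A union bound over these neighborhoods fails, since there are $K^{\Theta(s|L|)}$ candidates and (3.3) has only $|L|$ terms. This difficulty does not arise with independent networks.

### 3.3 Edge selection by a tournament

We select the neighborhoods of a group of blocks jointly. Given an integer $n\le K$, split $\bar K$ uniformly at random into groups of prescribed sizes between $n$ and $2n$. For a group $L$, let $\mathcal H_L$ be the set of graphs on $\bar K$ of degree at most $s$ whose edges all meet $L$.

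For $\lambda>0$ and $H,H'\in\mathcal H_L$, say that $H$ *beats* $H'$ if

$$\sum_{\{a,b\}\in H\setminus H'}\big(|T_{H\cup H'}(a,b)|-\lambda\big)>\sum_{\{a,b\}\in H'\setminus H}\big(|T_{H\cup H'}(a,b)|-\lambda\big).\tag{3.4}$$

At most one graph beats all others. Call it $\hat E_L$, and put $\hat E_L=\emptyset$ if there is none. Give each of its edges the sign of $T_{\hat E_L}(a,b)$. The selector is $\hat E=\bigcup_L\hat E_L$.

Estimation by pairwise tests goes back to Le Cam and Birgé; see Birgé (2006). Testing a neighborhood against an enlarged conditioning set appears in Bresler, Mossel and Sly (2013) and in Misra, Vuffray and Lokhov (2020).

Our assumptions are as follows.

**A1** *Assumptions on the latent Gaussian field*

1. *Compatibility*: (1.1)–(1.3) hold.
2. *Nonsingularity*: The eigenvalues of $\mathbf D$ lie in $[1/M,M]$.
3. *Sparsity*: $E$ has degree at most $s$.
4. *Constant signs*: For each $\{a,b\}\in E$, the numbers $d_{al,bl}$, $l\notin{\rm cl}_a\cup{\rm cl}_b$, are all nonnegative or all nonpositive. We call this the sign of the edge.
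5. *Average strength*: For each $\{a,b\}\in E$,
$$\frac1K\sum_{l\notin{\rm cl}_a\cup{\rm cl}_b}|d_{al,bl}|\ge\kappa.$$

**A2** *Block sizes*: For every off-diagonal site, $|\mu_e+\log w_e|\le B$ and $m_e\ge w_e+J+1$.

**Theorem 3.1.** *Fix $M>1$, $B\ge1$ and $0<\epsilon\le1$. There are constants $C_1,C_2$, depending only on these, with the following property. For $K\ge2$, $s\ge1$ and $0<\kappa\le1$, choose*

$$\Lambda=C_1^r\kappa^{-2},\qquad \lambda=\tfrac18\exp(-M)(2\pi M)^{-5r}\kappa,\qquad n=\lceil C_2^r\kappa^{-2-\epsilon}\log K\rceil.$$

*Let A1 and A2 hold, let $\boldsymbol\mu$ be known, and suppose that*

$$K\ge C_2^r\kappa^{-2-\epsilon}\log K.\tag{3.5}$$

*Then, with probability at least $1-K^{-2}$, we have $\hat E=E$ and all signs are correct.*

**Remark.** The selector succeeds for two reasons. Every comparison that involves the true graph uses valid windows. Moreover, at most $K^{2v}$ competitors differ from the truth in $v$ edges, and each is judged on about $v|L|$ terms.

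In A2, $w_e$ is of the order of the inverse odds $\exp(-\mu_e)$. The margin $J$ does not depend on $K$, and under (3.5) it is $O(\log K/\log\log K)$. Since $|\mathcal H_L|\le K^{2sn}$, the running time for fixed $s$ and $\kappa$ is $\exp(O(\log^2K))$ once the $R_e$ have been read.

**Example.** Write $\mathbf X=(\eta_{kl}-\mu_{kl})$ as a symmetric matrix with columns $\mathbf X_l$. Let $\boldsymbol\Omega$ and $\boldsymbol\Omega^{(1)},\dots,\boldsymbol\Omega^{(K)}$ be precision matrices with graph $E$ and uniformly bounded spectra. Below, $l\notin{\rm cl}_a\cup{\rm cl}_b$.

- The matrix normal density $\propto\exp(-\frac14{\rm tr}(\boldsymbol\Omega\mathbf X\boldsymbol\Omega\mathbf X))$ satisfies (1.3), with $d_{al,bl}=\Omega_{ab}\Omega_{ll}$.
- The density $\propto\exp(-\frac12\sum_l\mathbf X_l^T\boldsymbol\Omega^{(l)}\mathbf X_l)$ belongs to the Markov case, with $d_{al,bl}=\Omega^{(l)}_{ab}$. Assumption A1.4 asks only that the $\boldsymbol\Omega^{(l)}$ share their signs.

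Fix $s$ and $\kappa$. If $\boldsymbol\mu$ is bounded, A2 holds with $w_e=1$ and blocks of a sufficiently large constant size. If every block has $K$ nodes and $\mu_e=-\log\lfloor K^2/2\rfloor$, then A2 holds for large $K$ and the network has bounded expected degree.

### 3.4 Limits of edge selection

The exponential factor in (3.5) is a property of the problem.

**Theorem 3.2.** *For each $M>1$ there is $c>0$ such that the following holds, both in the general case and in the Markov case. Let $s\ge2$, $0<\kappa\le c/s^3$ and*

$$s^2/c\le K\le c\exp(cr)\,\kappa^{-2}\log K.$$

*Then every estimator of $E$ errs with probability at least $1/2$ under some model satisfying A1. This holds even if $\boldsymbol\mu=\mathbf 0$ is known and $\boldsymbol\eta$ is observed.*

**Remark.** Take $\kappa=c/s^3$ and assume A2. By Theorems 3.1 and 3.2, the largest degree that can be handled from one network is of order $\sqrt{\log K}$ in the general case. In the Markov case it is of order $\log K$.

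The next result concerns A1.4 and A2.

**Theorem 3.3.** *Fix $M>1$, let $\boldsymbol\mu=\mathbf 0$, and consider the Markov case. In each of the following settings there is a fixed $\kappa>0$ for which the minimax probability of error is at least $1/2-o(1)$ as $K\to\infty$.*

*(a) A1 holds with $s=1$, except that A1.4 is dropped, and $\boldsymbol\eta$ is observed.*

*(b) A1 holds with $s=2$, only $\mathbf Y$ is observed, and all blocks have the same size $m_0$. Here $m_0$ is arbitrary but fixed, and $\kappa$ depends on it.*

By (b), the block size has to grow as $\kappa\to0$, however many blocks there are.

### 3.5 Extensions

In this section $C_1$ and $C_2$ may be larger than before. They still depend only on $M$, $B$ and $\epsilon$.

We first give each block an unknown level of activity:

$$\mu_{kl}=\mu^0_{kl}+\beta_k+\beta_l\quad(k\ne l),\qquad\boldsymbol\beta\in[-B,B]^K.\tag{3.6}$$

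Here $\boldsymbol\mu^0$ is known, and the diagonal means are arbitrary. Put

$$\hat\psi_e(x)=\hat f_{\{e\}}(x-1)-\hat f_{\{e\}}(x+1),\qquad\hat\Psi_k(\mathbf b)=\frac1K\sum_{l\ne k}\hat\psi_{kl}(\mu^0_{kl}+b_k+b_l).$$

Let $\hat{\boldsymbol\beta}$ minimize $\max_k|\hat\Psi_k(\mathbf b)|$ over $\mathcal G^K$, where $\mathcal G=K^{-2}\mathbb Z\cap[-B,B]$. We make no claim about the cost of this minimization.

**Theorem 3.4.** *Let A1, (3.5) and (3.6) hold, and let A2 hold with $\boldsymbol\mu^0$ in place of $\boldsymbol\mu$. Run the selector with $\hat\mu_{kl}=\mu^0_{kl}+\hat\beta_k+\hat\beta_l$. Then it recovers $E$ and its signs with probability at least $1-2K^{-2}$.*

In dense networks the blocks need not be known either.

**Corollary 3.1.** *In Theorem 3.4, let $\boldsymbol\mu^0=\mathbf 0$ and $w_e=1$, and let every block have at least $\max\{2,N/(BK)\}$ nodes. Then the blocks and the signed graph on them can be recovered from $\mathbf Y$ without block labels, with probability at least $1-K^{-1}$.*

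For positive dependence, the search can be shortened.

**Corollary 3.2.** *In Theorem 3.1, suppose that $d_{e,e'}\le0$ for all $e\ne e'$. For fixed $s$ and $\kappa$, the graph $E$ can then be recovered in time polynomial in $N$, with probability at least $1-K^{-1}$.*

We do not know whether polynomial time is possible for arbitrary signs.

## 4 Appendix: proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $K$, $s$, $\kappa$, $\Lambda$ or the $w_e$.

### 4.1 Proof of Lemma 3.1

The bound on $J$ follows from $2^{J-1}\le J!\le\Lambda^4$.

*Step 1: one site.* Drop the index $e$. Let $p=1/(1+\exp(-\eta))$, and let

$$\varphi_i(\eta)=\binom{w+i-1}{i}p^i(1-p)^w,\qquad i\ge0,$$

be the negative binomial probabilities. Then $P(R=i\mid\eta)=\varphi_i(\eta)$ for $i\le J+1$. We have $\varphi_i'=(i-(i+w)p)\varphi_i=i\varphi_i-(i+1)\varphi_{i+1}$. Hence every finitely supported $h$ satisfies

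$$\frac{d}{d\eta}\sum_ih(i)\varphi_i=\sum_{i\ge1}i\big(h(i)-h(i-1)\big)\varphi_i.\tag{4.1}$$

By induction, $h_j$ is supported on $\{1,\dots,j+1\}$ and $|h_j|\le2^j(j+1)!$. By (4.1),

$${\rm E}[h_j(R)\mid\eta]=(-1)^j\varphi_1^{(j)}(\eta),\qquad j\le J.\tag{4.2}$$

The function $\varphi_1=wp(1-p)^w$ is a probability density in $\eta$, and all its derivatives decay exponentially. Substituting $p$ for $\eta$ gives, for purely imaginary $\zeta$,

$$\mathcal M(\zeta):=\int\exp(\zeta\eta)\varphi_1(\eta)\,d\eta=\frac{\Gamma(1+\zeta)\Gamma(w-\zeta)}{\Gamma(w)}.$$

So the left side of (3.1) is $A(\zeta)=\exp(x\zeta)/\mathcal M(\zeta)$.

*Step 2: the coefficients.* Put $\theta=\varrho/8$. The reflection formula and the product formula for the sine give

$$A(\zeta)=\exp\Big(\zeta\Big(x+\sum_{1\le i<w}\frac1i\Big)\Big)\prod_{1\le i<w}\Big(1+\frac\zeta i\Big)\exp\Big(-\frac\zeta i\Big)\prod_{i\ge w}\Big(1-\frac{\zeta^2}{i^2}\Big).$$

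Here $|x+\sum_{i<w}1/i|\le B+1$. For complex $u$,

$$\log|(1+u)\exp(-u)|\le\min\{2|u|,|u|^2/2\}\le2|u|^{1+\theta}.$$

Applying this to $u$ and $-u$ gives $\log|1-u^2|\le4|u|^{1+\theta}$. Thus $A$ is entire, and $|A(\zeta)|\le\exp(C|\zeta|^{1+\theta})$ for $|\zeta|\ge1$, uniformly in $w$.

Apply Cauchy's estimate on $|\zeta|=j^{1/(1+\theta)}$. Since $\alpha_0=1$ and $\partial\alpha_j/\partial x=\alpha_{j-1}$ for $j\ge1$, we obtain

$$\max\{|\alpha_j|,|\partial\alpha_j/\partial x|\}\le C^j(j!)^{\theta-1},\qquad j\ge0.\tag{4.3}$$

*Step 3: the bias.* Let $q=|W|$ and $\mathrm i=\sqrt{-1}$. By Fourier inversion,

$$f_W(\mathbf y)=\int\exp(\mathrm i\boldsymbol\omega^T\mathbf y)g(\boldsymbol\omega)\,d\boldsymbol\omega,\qquad|g(\boldsymbol\omega)|\le(2\pi)^{-q}\exp\big(-\|\boldsymbol\omega\|_2^2/(2M)\big).$$

For every multi-index $\mathbf j$, put

$$b_{\mathbf j}=\int\prod_e(\mathrm i\omega_e)^{j_e}\mathcal M_e(\mathrm i\omega_e)\,g(\boldsymbol\omega)\,d\boldsymbol\omega.$$

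The $R_e$ are independent given $\boldsymbol\eta$. So (4.2) and integration by parts show that ${\rm E}\prod_eh_{j_e}(R_e)=b_{\mathbf j}$ whenever all $j_e\le J$. This covers every term of (3.2).

Since $|\mathcal M_e(\mathrm i\omega_e)|\le1$, Gaussian moments bound the absolute integral defining $b_{\mathbf j}$ by $\prod_eC^{j_e+1}(j_e!)^{1/2}$. By (4.3) we may therefore sum under the integral:

$$\sum_{\mathbf j}b_{\mathbf j}\prod_e\alpha_{j_e}(x_e,w_e)=\int\prod_eA_e(\mathrm i\omega_e)\mathcal M_e(\mathrm i\omega_e)\,g(\boldsymbol\omega)\,d\boldsymbol\omega=f_W(\mathbf x).$$

As $\theta\le1/8$, the bias is at most

$$\sum_{\prod j_e!>\Lambda^4}\prod_eC^{j_e+1}(j_e!)^{\theta-1/2}\le\Lambda^{-1}\Big(\sum_{j\ge0}C^{j+1}(j!)^{-1/8}\Big)^q.$$

*Step 4: the size.* By (4.3) and the bound on $h_j$, both $|\hat f_W|$ and its partial derivatives are at most

$$\sum_{\prod j_e!\le\Lambda^4}\prod_eC^{j_e}(j_e!)^\theta\le\Lambda^{8\theta}\Big(\sum_{j\ge0}C^j(j!)^{-\theta}\Big)^q.$$

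Both series converge, and $8\theta=\varrho$. ∎

### 4.2 Proof of Theorem 3.1

We begin with a concentration inequality.

**Lemma 4.1.** *Assume A1.2. Let $Z$ be a function of the $R_e$ that changes by at most $c_e$ when $R_e$ alone is changed. Then, for $u>0$,*

$$P(Z-{\rm E}Z>u)\le2\exp\Big(-\frac{u^2}{8M(J+2)^2\sum_ec_e^2}\Big).$$

*Proof.* Let $\Phi(\boldsymbol\eta)={\rm E}[Z\mid\boldsymbol\eta]$. The bounded differences inequality, applied given $\boldsymbol\eta$, yields $P(Z-\Phi>u/2)\le\exp(-u^2/(2\sum c_e^2))$.

As a function of $\eta_e$,

$$\Phi=g(J+2)+\sum_{i\le J+1}\big(g(i)-g(J+2)\big)\varphi_i(\eta_e),$$

where $g$ has oscillation at most $c_e$. By (4.1), $|\partial\Phi/\partial\eta_e|\le(J+2)c_e$. So $\Phi$ is an $\ell$-Lipschitz function of a standard normal vector, with $\ell^2=M(J+2)^2\sum c_e^2$. Gaussian concentration gives $P(\Phi-{\rm E}\Phi>u/2)\le\exp(-u^2/(8\ell^2))$. Both inequalities can be found in Boucheron, Lugosi and Massart (2013). ∎

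Let $C_*$ be the constant of Lemma 3.1 for $\varrho=\epsilon/16$, with $3B+1$ in place of $B$. Put $G=C_*^{9r}\Lambda^\varrho$. Then $J+2\le G$, and every $\hat\Delta$ in (3.3) is at most $2G$ in absolute value.

Choose $C_1$ so large that $2C_*^{9r}/\Lambda\le\lambda/4$. Every $\hat\Delta$ then has bias at most $\lambda/4$. Since $\Lambda^{8\varrho}=C_1^{r\epsilon/2}\kappa^{-\epsilon}$, for any constant $C'$ we can next choose $C_2$ so that

$$K\ge n\ge C'r^4G^8\lambda^{-2}\log K.\tag{4.4}$$

We take $C'$ as large as needed below. In particular, $K$ is large.

Let $E_L$ be the set of edges of $E$ that meet $L$, so that $E_L\in\mathcal H_L$. Let $t_F(a,b)$ be (3.3) with $\Delta$ in place of $\hat\Delta$.

**Claim 4.1.** *With probability at least $1-K^{-3}$ over the partition, the following holds for every group $L$, every $F=E_L\cup H$ with $H\in\mathcal H_L$, and every $\{a,b\}\in F$. If $\{a,b\}\notin E$, then $t_F(a,b)=0$. If $\{a,b\}\in E$, then $t_F(a,b)$ has the sign of the edge and $|t_F(a,b)|\ge2\lambda$.*

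*Proof.* For $a,l\in L$ we have ${\rm cl}_a\subseteq{\rm cl}^F_a$ and ${\rm cl}_l\subseteq{\rm cl}^F_l$. By (1.3) and Fact 2.1, each window in (3.3) has $P_{al,bl}=d_{al,bl}$. If $l\in L$ is remote from $a$, then $a,b\notin{\rm cl}_l$, so $l\notin{\rm cl}_a\cup{\rm cl}_b$.

If $\{a,b\}\notin E$, then neither $b$ nor $l$ belongs to ${\rm cl}_a$. Hence $d_{al,bl}=0$, and all contrasts vanish.

For $\{a,b\}\in E$, put $y_l=|d_{al,bl}|\,I(l\notin{\rm cl}_a\cup{\rm cl}_b)\in[0,M]$. By A1.5 and the inequality of Hoeffding (1963) for sampling without replacement, the average of $y_l$ over $L$ is below $\kappa/2$ with probability at most $\exp(-n\kappa^2/(2M^2))\le K^{-6}$. Take a union bound over edges and groups.

At most $9s^2$ blocks are not remote from $a$. Omitting them lowers the average by at most $9s^2M/n\le\kappa/4$. Fact 2.2 and A1.4 now give the sign of $t_F(a,b)$, and

$$|t_F(a,b)|\ge\exp(-M)(2\pi M)^{-5r}\kappa/4=2\lambda.\qquad∎$$

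**Claim 4.2.** *Given the partition, with probability at least $1-K^{-3}$, every group $L$ and every $H\in\mathcal H_L$ satisfy*

$$\sum_{\{a,b\}\in H\triangle E_L}|T_F(a,b)-t_F(a,b)|\le\tfrac34\lambda\,|H\triangle E_L|,\qquad F=E_L\cup H.\tag{4.5}$$

*Proof.* Fix $H$ with $v=|H\triangle E_L|\ge1$. Fix signs $\varsigma_{ab}\in\{\pm1\}$, and let $Z=\sum_{H\triangle E_L}\varsigma_{ab}T_F(a,b)$.

Let $n_e$ be the number of contrasts in $Z$ whose window contains $e$. Then $\sum_en_e\le9rv|L|$. If $e=kk'\in W_F(a,l)$, then $(a,l)$ or $(l,a)$ lies in ${\rm cl}^F_k\times{\rm cl}^F_{k'}$. Each $a$ admits at most $2s$ choices of $b$. So $n_e\le4s(2s+1)^2\le36r^3$.

Lemma 4.1 applies with $c_e=4Gn_e/|L|$, and $\sum c_e^2\le Cr^4G^2v/n$. By (4.4),

$$P(Z-{\rm E}Z>v\lambda/2)\le2\exp\Big(-\frac{c\,vn\lambda^2}{r^4G^4}\Big)\le2K^{-10v}.$$

For each $v$ there are at most $(K^2/2)^v2^v=K^{2v}$ choices of $H$ and the signs. Sum over $v$ and over the groups. With probability at least $1-K^{-3}$, we then have $\sum_{H\triangle E_L}|T_F-{\rm E}T_F|\le v\lambda/2$ for all $L$ and $H$. The bias adds at most $v\lambda/4$. ∎

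Suppose that both events occur. Compare $E_L$ with any other $H\in\mathcal H_L$, and put $F=E_L\cup H$. By Claim 4.1, the left side of (3.4) exceeds the right side by at least

$$\lambda|H\triangle E_L|-\sum_{H\triangle E_L}|T_F-t_F|.$$

This is positive by (4.5). Hence $\hat E_L=E_L$ for every $L$, and $\hat E=E$.

Finally, take $H=E_L\setminus\{\{a,b\}\}$ in (4.5). This gives $|T_{E_L}(a,b)-t_{E_L}(a,b)|<\lambda$, so the signs are correct. ∎

### 4.3 Proof of Theorem 3.2

The main step is to imitate an interaction between two sites by fluctuations in their interactions with $q$ other sites. Write $\mathsf h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma 4.2.** *For $M>1$ there are $c_0,C>0$ with the following property. For all $q\ge1$ and $0<\rho\le c_0/q$, there are distributions $\pi_0,\pi_1$ on precision matrices $\mathbf Q$ indexed by $\{a,b,1,\dots,q\}$ such that:*

*(i) under both, the eigenvalues lie in $[1/M,M]$, and $Q_{aj},Q_{bj}\le0\le Q_{jj'}$ for $1\le j,j'\le q$;*

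*(ii) $Q_{ab}=0$ under $\pi_0$, and $Q_{ab}\le-\rho/6$ under $\pi_1$;*

*(iii) the mixtures $P_\iota=\int N(\mathbf 0,\mathbf Q^{-1})\,d\pi_\iota$ satisfy $\mathsf h^2(P_0,P_1)\le C\rho^2\exp(-c_0q)$.*

*Proof.* Fix a small $\vartheta\in(0,1/2]$, and let $\rho\le\vartheta^2/(16q)$. Let $\mathbf U,\mathbf V,\mathbf V'\sim N(\mathbf 0,\mathbf I_q/q)$ and $Z,Z_a,Z_b\sim N(0,1)$ be independent. Let $\tau$ be the point of $[1-\vartheta,1+\vartheta]$ nearest to $\|\mathbf U\|_2$, and let $\tilde{\mathbf V}=\mathbf V'I(\|\mathbf V'\|_2\le2)$. Put

$$\mathbf X=\sqrt q\,\tau\mathbf V,\qquad\xi_0=\sqrt q\,\tilde{\mathbf V}^T\mathbf V,\qquad\xi_1=\tau Z,\qquad\boldsymbol\theta_1=\vartheta q^{-1/2}(1,\dots,1)^T.$$

Let $P_\iota$ be the law of $(y_a,y_b,\mathbf X)$, where

$$y_a=\boldsymbol\theta_1^T\mathbf X+\sqrt\rho\,\xi_\iota+Z_a,\qquad y_b=\boldsymbol\theta_1^T\mathbf X+\sqrt\rho\,\xi_\iota+Z_b.$$

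Given $(\mathbf U,\mathbf V')$, this vector is centered Gaussian. Let $\pi_\iota$ be the law of its precision matrix. Put $\boldsymbol\theta_0=\boldsymbol\theta_1+\sqrt\rho\,\tilde{\mathbf V}/\tau$, $v_0=0$ and $v_1=\rho\tau^2$. The quadratic form of the precision matrix is

$$\frac{\|\mathbf x\|_2^2}{\tau^2}+(y_a-\boldsymbol\theta_\iota^T\mathbf x)^2+(y_b-\boldsymbol\theta_\iota^T\mathbf x)^2-\frac{v_\iota}{1+2v_\iota}(y_a+y_b-2\boldsymbol\theta_\iota^T\mathbf x)^2.$$

Its off-diagonal entries are

$$Q_{ab}=\frac{-v_\iota}{1+2v_\iota},\qquad Q_{aj}=Q_{bj}=\frac{-\theta_{\iota j}}{1+2v_\iota},\qquad Q_{jj'}=\frac{2\theta_{\iota j}\theta_{\iota j'}}{1+2v_\iota}.$$

We have $\|\boldsymbol\theta_0-\boldsymbol\theta_1\|_2\le4\sqrt\rho\le\vartheta q^{-1/2}$. So both vectors are nonnegative and have norm at most $2\vartheta$. It follows that $\mathbf Q-\mathbf I$ has operator norm at most an absolute constant times $\vartheta$. Also $\rho/4\le v_1\le1/4$. A small $\vartheta=\vartheta(M)$ gives (i) and (ii).

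For (iii), let $\nu_\iota$ be the law of $(\mathbf X,\xi_\iota)$. Without the two truncations, these laws would be those of

$$\big(\sqrt q\,\|\mathbf U\|_2\|\mathbf V\|_2\boldsymbol\Theta,\ \|\mathbf V\|_2Z\big)\quad\text{and}\quad\big(\sqrt q\,\|\mathbf U\|_2\|\mathbf V\|_2\boldsymbol\Theta,\ \|\mathbf U\|_2Z\big),$$

where $\boldsymbol\Theta$ is uniform on the sphere and independent of the other variables shown. These two laws coincide, because the two norms can be exchanged. By chi-square tail bounds, a truncation takes effect with probability at most $C\exp(-cq)$. Hence $|\nu_0-\nu_1|$ has total mass at most $C\exp(-cq)$.

The law of $\mathbf X$ is exactly the same under $P_0$ and $P_1$. Given $\mathbf X$, each $\xi_\iota$ is symmetric, and observing $(y_a,y_b)$ is equivalent to observing $\sqrt{2\rho}\,\xi_\iota+N(0,1)$. Bounding $\mathsf h^2$ by the chi-square divergence gives

$$\mathsf h^2\big(\tfrac12N(x,1)+\tfrac12N(-x,1),\,N(0,1)\big)\le\min\{2,\cosh(x^2)-1\}\le x^4.$$

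Remove the common part of the two conditional laws of $\xi$. By convexity, this cannot decrease $\mathsf h^2$. The two remainders are symmetric and have equal mass. Compare each of the resulting normal mixtures with $N(0,1)$ of that mass, using convexity and the triangle inequality for $\mathsf h$. Integrating over $\mathbf X$ gives

$$\mathsf h^2(P_0,P_1)\le8\rho^2\int\xi^4\,d|\nu_0-\nu_1|.$$

The eighth moments of $\xi_0$ and $\xi_1$ are bounded uniformly in $q$. The Cauchy–Schwarz inequality now gives (iii). ∎

We embed this construction in one network. Let $n_0=s+1$ in the general case and $n_0=1$ in the Markov case. Put $q=(s-1)n_0\ge r/2$ and $\rho=36n_0\kappa$. If the constant $c$ of the theorem is small, then $\rho\le c_0/q$.

Divide the blocks into three kinds:

- $n_1=\lfloor K/(3s+3)\rfloor$ sets $U_i$ of size $s+1$, each with two marked blocks $a_i,b_i$;
- $n_2=\lfloor K/(3n_0)\rfloor$ sets $V_t$ of size $n_0$, each with a chosen block $l_t$;
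- a remainder $I_0$ of size at least $K/3$.

For $\boldsymbol\iota\in\{0,1\}^{n_1}$, let $E_{\boldsymbol\iota}$ make every $U_i$ and $V_t$ a clique, except that $\{a_i,b_i\}$ is present only if $\iota_i=1$. This graph has degree at most $s$. Let $\mathbf D$ be block diagonal, with the following parts.

1. For $l\in I_0$ and each set $U$ among the $U_i$ and $V_t$, the sites $\{kl:k\in U\}$ get a precision matrix with unit diagonal. The entry for $kl$ and $k'l$ is $3\kappa$, $-3\kappa$ or $0$, according as none, one or both of $k,k'$ are marked.
2. For each $(i,t)$, take the sites $a_il_t$ and $b_il_t$, together with the $q$ sites $kl$ with $k\in U_i\setminus\{a_i,b_i\}$ and $l\in V_t$. Their precision matrix is an independent draw from $\pi_{\iota_i}$.
3. All other sites are independent standard normal.

This $\mathbf D$ satisfies (1.3), and it belongs to the Markov case when $n_0=1$. The eigenvalues in part 1 lie within $3s\kappa$ of one, so A1.2 holds. The signs in parts 1 and 2 agree by Lemma 4.2(i), so A1.4 holds. Part 1 gives average strength at least $\kappa$ to every edge other than the $\{a_i,b_i\}$. When $\{a_i,b_i\}$ is present, its strength is at least $n_2\rho/(6K)\ge\kappa$. Thus A1 holds for every draw.

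Let $\boldsymbol\iota$ be uniform. The data concerning different $i$ are independent, and those concerning $i$ are $n_2$ iid draws from $P_{\iota_i}$. For small $c$ we have $\mathsf h^2:=\mathsf h^2(P_0,P_1)\le1$ and

$$n_2\mathsf h^2\le CKn_0^2\kappa^2\exp(-c_0q)\le\tfrac18\log K.$$

We use Le Cam's inequality $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$. It shows that the Bayes error for $\iota_i$ is at least

$$\tfrac14(1-\mathsf h^2/2)^{2n_2}\ge\tfrac14\exp(-2n_2\mathsf h^2)\ge\tfrac14K^{-1/4}.$$

The posterior factorizes over $i$. So any estimator finds $E_{\boldsymbol\iota}$ with probability at most $\exp(-n_1K^{-1/4}/4)$. Since $K\ge s^2/c$, we have $n_1\ge4\sqrt K$ for small $c$, and this probability is below $1/2$. ∎

### 4.4 Proof of Theorem 3.3

In each part we construct two priors that have different graphs and give the same law of the data. Each prior will satisfy the stated assumptions with probability tending to one, which proves the assertion. Sites that are not mentioned are independent standard normal.

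(a) Let $\gamma=M-1$. Let the angles $\theta_l$, $l\ge3$, be iid uniform, and put $\mathbf u_l=(\cos\theta_l,\sin\theta_l)^T$. The pairs $(\eta_{1l},\eta_{2l})$ are independent given the angles. Their covariance is $(1+\gamma\cos^2\theta_l)\mathbf I$ under the first prior, and $\mathbf I+\gamma\mathbf u_l\mathbf u_l^T$ under the second. Both mixtures have the characteristic function

$${\rm E}\exp\big(-\tfrac12\|\boldsymbol\omega\|_2^2(1+\gamma\cos^2\theta_l)\big).$$

The first graph is empty. The second consists of the edge $\{1,2\}$, with $|d_{1l,2l}|=\frac\gamma{1+\gamma}|\cos\theta_l\sin\theta_l|$. By the law of large numbers, any $\kappa<\gamma/(\pi(1+\gamma))$ will do.

(b) For a $3\times3$ precision matrix $\mathbf Q$, let $P_{\mathbf Q}$ be the law of the tie counts $\mathbf S\in\{0,\dots,m_0^2\}^3$ of three sites with log-odds $N(\mathbf 0,\mathbf Q^{-1})$. Let $\mathcal O$ be the set of $\mathbf Q$ with $Q_{12}=0$, with $Q_{13},Q_{23}<-c$, and with eigenvalues in $(1/M,M)$. Take $c$ so small that $\mathcal O$ is nonempty.

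We claim that every $P_{\mathbf Q'}$ lies in the linear span of $\{P_{\mathbf Q}:\mathbf Q\in\mathcal O\}$. Suppose that $g(\mathbf S)$ has mean zero for all $\mathbf Q\in\mathcal O$. Let $\phi(\mathbf x)$ be its conditional mean given the log-odds $\mathbf x$, which is bounded and continuous. For independent standard normal $Z_1,Z_2,Z_3$, consider

$${\rm E}\,\phi(u_1Z_3+t_1Z_1,\ u_2Z_3+t_2Z_2,\ u_3Z_3).$$

This is real analytic on the domain $u_1,u_2\in\mathbb R$ and $u_3,t_1,t_2>0$. It vanishes on the open subset that corresponds to $\mathcal O$, so it vanishes everywhere.

Let $t_1,t_2\to0$. By symmetry and continuity, ${\rm E}\phi(Z_3\mathbf u)=0$ for all $\mathbf u\in\mathbb R^3$. Thus $t\mapsto\phi(t\mathbf u)+\phi(-t\mathbf u)$ integrates to zero against every centered normal law. By uniqueness of Laplace transforms, it is zero. So $\phi$ is odd, and $g$ has mean zero under every $P_{\mathbf Q'}$. The sample space is finite, so the claim follows.

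Let $\mathcal C$ be the convex hull of $\{P_{\mathbf Q}:\mathbf Q\in\mathcal O\}$, and let $P^*$ lie in its relative interior. Obtain $\mathbf Q'$ from a member of $\mathcal O$ by making the entry $Q_{12}$ slightly negative. All these laws have total mass one, so $P_{\mathbf Q'}$ lies in the affine hull of $\mathcal C$. Hence

$$(1-t)P^*+tP_{\mathbf Q'}\in\mathcal C\qquad\text{for some }t\in(0,1).$$

This law has two representations as a mixture. One uses only $\mathcal O$, and the other gives weight $t$ to $\mathbf Q'$.

For $l\ge4$, draw the precision matrices of $(\eta_{1l},\eta_{2l},\eta_{3l})$ independently from one of these representations. The graph is a path under the first prior and a triangle under the second. The counts have the same law under both, and hence so does $\mathbf Y$. By the law of large numbers, any $\kappa<\min\{c,t|Q'_{12}|\}$ will do. ∎

### 4.5 Proofs for Section 3.5

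We keep the notation of Section 4.2.

*Proof of Theorem 3.4.* Let $\psi_e(x)=f_{\{e\}}(x-1)-f_{\{e\}}(x+1)$. Then

$$\psi_e(x)=\frac2{\sqrt{2\pi\sigma_{e,e}}}\exp\Big(-\frac{(x-\mu_e)^2+1}{2\sigma_{e,e}}\Big)\sinh\frac{x-\mu_e}{\sigma_{e,e}}.$$

So there is $c_1=c_1(M,B)>0$ such that

$$\psi_e(x)/(x-\mu_e)\ge c_1\qquad\text{for }0<|x-\mu_e|\le4B.\tag{4.6}$$

On the range of arguments that we use, $\hat\psi_e$ is bounded by $2G$ and is $2G$-Lipschitz.

Put $\delta=\lambda/(288C_3rG^2)$, where $C_3=C_3(M,B)$ is determined below. Since $\Lambda^{1-2\varrho}\ge C_1^{r/2}/\kappa$, the bias of $\hat\psi_e$ is at most $\delta/2$ for large $C_1$. By (4.4), $K\delta^2/G^4$ exceeds an arbitrarily large multiple of $\log K$.

The following two statements therefore hold with probability at least $1-K^{-2}$. First, for all $k$ and all $t\in\mathcal G\cup\{\beta_k\}$,

$$\Big|\frac1K\sum_{l\ne k}(\hat\psi_{kl}-\psi_{kl})(\mu^0_{kl}+t+\beta_l)\Big|\le\delta.\tag{4.7}$$

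Second, for all $\mathbf b\in\mathcal G^K$, writing $\mathbf u=\mathbf b-\boldsymbol\beta$ and $\|\mathbf u\|_*^2=\sum_{k<l}(u_k+u_l)^2$,

$$\Big|\sum_{k<l}(u_k+u_l)(\hat\psi_{kl}-\psi_{kl})(\mu^0_{kl}+b_k+b_l)\Big|\le\delta K\|\mathbf u\|_*.\tag{4.8}$$

Indeed, the bias accounts for at most half of each bound. Apply Lemma 4.1 with $c_{kl}=4G/K$ for (4.7), and with $c_{kl}=4G|u_k+u_l|$ for (4.8). The failure probabilities are at most $4\exp(-cK\delta^2/G^4)$ and $4\exp(-cK^2\delta^2/G^4)$. The numbers of events are $O(K^3)$ and $\exp(O(K\log K))$.

Round $\boldsymbol\beta$ to the grid and use (4.7). This shows that

$$\max_k|\hat\Psi_k(\hat{\boldsymbol\beta})|\le\delta+4G/K^2\le2\delta.$$

Now let $\mathbf u=\hat{\boldsymbol\beta}-\boldsymbol\beta$. We have $\|\mathbf u\|_*^2=(K-2)\|\mathbf u\|_2^2+(\sum_ku_k)^2\ge K\|\mathbf u\|_2^2/2$. By (4.6) and (4.8),

$$c_1\|\mathbf u\|_*^2-\delta K\|\mathbf u\|_*\le K\sum_ku_k\hat\Psi_k(\hat{\boldsymbol\beta})\le3\delta K\|\mathbf u\|_*.$$

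Hence $\|\mathbf u\|_1\le\sqrt2\|\mathbf u\|_*\le6\delta K/c_1$.

In $\hat\Psi_k(\hat{\boldsymbol\beta})$, replace $\hat\beta_l$ by $\beta_l$ for every $l\ne k$. This changes it by at most $12G\delta/c_1$. Then (4.6) and (4.7) give $c_1|u_k|/2\le3\delta+12G\delta/c_1$. So $\|\mathbf u\|_\infty\le C_3G\delta$, where $C_3=6/c_1+24/c_1^2$.

By the derivative bound of Lemma 3.1, using $\hat{\boldsymbol\mu}$ changes every $\hat\Delta$ by at most $36C_3rG^2\delta=\lambda/8$. Thus (4.5) holds with $7/8$ in place of $3/4$. The last two paragraphs of Section 4.2 apply unchanged. ∎

*Proof of Corollary 3.1.* We use the codegree distance of Zhang, Levina and Zhu (2017). For distinct nodes $i,j,v$, put

$$Z_{ijv}=\sum_{u\notin\{i,j,v\}}(Y_{iu}-Y_{ju})Y_{vu}.$$

Place $i$ and $j$ in the same block if $\max_v|Z_{ijv}|\le t_N:=\sqrt{12N\log N}$.

Given $\boldsymbol\eta$, the summands are independent. By Hoeffding's inequality, all $Z_{ijv}$ lie within $t_N$ of their conditional means with probability at least $1-2N^{-3}$. These means vanish when $z[i]=z[j]$.

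Suppose that $z[i]=a\ne b=z[j]$. Choose $v\in\mathcal A_a\setminus\{i\}$ and $v'\in\mathcal A_b\setminus\{j\}$. Then

$${\rm E}[Z_{ijv}-Z_{ijv'}\mid\boldsymbol\eta]\ge\frac N{BK}\sum_{l\notin\{a,b\}}(p_{al}-p_{bl})^2-6.$$

The laws of $(\eta_{al},\eta_{bl})$ range over a compact set of nondegenerate normal laws. So each term of the sum has mean at least $c$. The sum is $\sqrt K$-Lipschitz in $\boldsymbol\eta$. By Gaussian concentration, it exceeds $cK/2$ for all $a\ne b$, except with probability $K^2\exp(-c'K)$.

Since $N\ge K$ is large, $\max_v|Z_{ijv}|>t_N$ on these events. The blocks are therefore recovered exactly. Label them by their smallest nodes and apply Theorem 3.4. ∎

*Proof of Corollary 3.2.* A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. For $e\ne e'$, the identity $(\mathbf D\boldsymbol\Sigma)_{e,e'}=0$ then gives $d_{e,e}\sigma_{e,e'}\ge|d_{e,e'}|\sigma_{e',e'}$. So $\sigma_{e,e'}\ge|d_{e,e'}|/M^2$.

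For $W=\{e,e'\}$ we have $P_{e,e'}=-\sigma_{e,e'}/\det\boldsymbol\Sigma_{WW}$. By Fact 2.2, there is $c_2=c_2(M)>0$ such that

$$c_2|d_{e,e'}|\le-\Delta_W(e,e')\le C\sigma_{e,e'}.$$

Put $t^0(a,b)=-K^{-1}\sum_{l\notin\{a,b\}}\Delta_{\{al,bl\}}(al,bl)$. Every edge has $t^0(a,b)\ge c_2\kappa$. Moreover, for every $a$,

$$\sum_{b\ne a}t^0(a,b)^2\le\frac CK\sum_l\sum_b\sigma_{al,bl}^2\le CM^2.$$

Let $T^0$ be the same average with $\hat\Delta$ in place of $\Delta$. Lemmas 3.1 and 4.1 and (4.4) give $\max_{a,b}|T^0-t^0|\le c_2\kappa/4$ with probability at least $1-K^{-2}$. On this event, the graph of pairs with $T^0\ge c_2\kappa/2$ contains $E$ and has degree at most $C\kappa^{-2}$. The procedure stops if this degree bound fails.

Otherwise, restrict each tournament to subgraphs of this graph. On the events of Section 4.2, $E_L$ beats every other member of $\mathcal H_L$, so it also wins the restricted tournament. That tournament has at most $(1+C\kappa^{-2})^{2sn}$ participants. For fixed $s$ and $\kappa$, this number is polynomial in $K$. ∎
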